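\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\H}{\mathcal H}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\reals}{\mathbb R}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}

\title{Optimal Rates for Learning with Changing Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study agnostic regression on $m$ ordered data points when the relevant hypothesis class changes at an unknown time. For classes of pseudo-dimension $p$, Dhurandhar, Hanneke and Yang bounded the excess risk of their Search-and-Split algorithm by $O(\sqrt{(p\ln m+\ln(1/\delta))/m})$. Under the same assumptions, we give a method that still reports one change time and has excess risk
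\[
O\left(\frac{p\ln(em/p)+\ln(1/\delta)}{m}+\sqrt{\frac{R^*\ln(1/\delta)}{m}}\right),
\]
where $R^*$ is the risk of the best split. The square-root term contains neither the dimension nor $\ln m$. The method averages hypotheses on each side of the split, and we show that this rate is impossible without leaving the classes. For convex classes the method is Search-and-Split itself, and $p\ln(em/p)$ improves to $p+\ln\ln m$. More generally, for every bounded convex class and every design, an unknown change time adds only $\ln\ln m$ to the usual local complexity. Matching lower bounds show that the rates in terms of $p$ are minimax optimal up to universal constants. We also determine the optimal rate for several change times.
\end{abstract}

\section{Introduction}

When a sensor is added to a production line, or an indicator to a financial model, the new feature may begin to matter only at some later moment. The analyst wants a time at which to switch models, together with an accurate model for each side. Dhurandhar, Hanneke and Yang \cite{dhy} formalized this as fixed-design regression with two classes $\H_1,\H_2$ and no assumption on the true means. Their Search-and-Split algorithm (SaS) minimizes the empirical squared error over both hypotheses and the change time. For classes of pseudo-dimensions $p_1,p_2$ and values in $[-1,1]$, their main theorem bounds its excess risk, with probability $1-\delta$, by
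\begin{equation}\label{eq:old}
22\sqrt{\frac{2\ln(2(m+1)/\delta)+\sum_{j=1}^2 3p_j\ln(em/p_j)}{m}} .
\end{equation}
In this bound, fitting the two models and searching for the split are both charged at the slow rate $m^{-1/2}$. We show that neither has to be. The only slow term that survives is the one already present when choosing between two fixed functions. For example, with bounded linear models on $\sqrt m$ features, \eqref{eq:old} is of order $m^{-1/4}\sqrt{\ln m}$, whereas we prove that the same algorithm achieves $m^{-1/2}$.

Our contributions are as follows. In Section~\ref{sec:theory} we prove an excess risk bound for arbitrary bounded classes and specialize it to finite pseudo-dimension. It rests on two structural facts. First, the residuals of the best fits, followed as the split moves, fluctuate no more than a Brownian motion, whatever the classes are. Second, for a convex class the time axis can be cut into few intervals on which the local geometry of the class is stable. In the same section we show that averaging over change times removes the slow term while keeping the $\ln\ln m$, and we treat several change times. In Section~\ref{sec:eff} we reduce the method to least squares fits. In Section~\ref{sec:lower} we prove matching lower bounds. The supplement (Section~\ref{sec:supp}) contains the second structural fact and the probabilistic tools.

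\section{Related Work}

Standard localization arguments sharpen \eqref{eq:old} to bounds of the form $(1+\epsilon)R^*+O((p\ln m+\ln(1/\delta))/(\epsilon m))$; see \cite{adls} for related guarantees in segmented linear regression. After optimizing $\epsilon$, the dimension is still under the square root. For linear classes, a union bound over the $m+1$ projections leaves $\ln m$ there instead. Our bound has neither, and does not need linearity or convexity.

A second line of work obtains fast rates with leading constant one by aggregation \cite{drz,lrs,rst,bellec}. In our setting these methods give remainders of order $p\ln(em/p)/m$ in general and $(p+\ln m)/m$ for linear classes. However, they blend different splits, so their output has no change time. We borrow the $Q$-aggregation criterion of Rigollet \cite{rigollet} and Dai, Rigollet and Zhang \cite{drz}, and its strong convexity argument, but we aggregate only within a split.

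The closest results on the cost of the search are due to Gao, Han and Zhang \cite{ghz} and Shen, Han and Han \cite{shh}. They found the rate $\ln\ln m/m$ for two constant pieces and for two polynomial pieces on a uniform grid, respectively. The oracle inequality of \cite{shh} has leading factor $1+\epsilon$ and a constant depending on the degree. These papers allow Gaussian noise and unbounded signals, while we keep the bounded model of \cite{dhy}. In that model we show that the iterated logarithm follows from convexity alone, for any design, and enters additively with the complexity of the class.

Our treatment of residuals is akin to the theory of ordered linear smoothers. There Kneip \cite{kneip} obtained a $\sqrt{R^*}$ remainder independent of the number of candidates, and Bellec and Yang \cite{by} removed it by $Q$-aggregation, using a monotone increment inequality. Our fits are nonlinear, and the ordering comes from nested samples. For linear models, the increment inequality \eqref{eq:incr} below reflects the orthogonality of recursive residuals \cite{bde}.

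\section{Framework and Theoretical Analysis}\label{sec:theory}

Fix points $x_1,\dots,x_m$, with $m\ge3$. Let $Y_1,\dots,Y_m$ be independent with values in $[-B,B]$, and put $\eta=\E Y$ and $\xi=Y-\eta$. We identify a function with its vector of values at the $x_i$, so that $\H_1,\H_2$ are nonempty subsets of $[-B,B]^m$. We take them closed so that minima exist; passing to closures affects none of our bounds. Write $[t]=\{1,\dots,t\}$. For $0\le t\le m$, let $\F_t$ be the set of vectors that agree with a member of $\H_1$ on $[t]$ and with a member of $\H_2$ elsewhere. Define
\[
\F=\bigcup_{t=0}^m\F_t,\qquad R(f)=\frac1m\|f-\eta\|^2,\qquad R^*=\min_{f\in\F}R(f).
\]
An estimator is \emph{proper} if its output lies in $\F$. It is \emph{single-split} if its output lies in $\conv\F_t$ for some $t$, that is, if it reports one change time and two hypotheses $\hat h_j\in\conv\H_j$. For convex classes the two notions coincide.

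Throughout, $\delta\in(0,1/16]$, and $C,c$ are positive universal constants that may change from line to line. In all proofs we rescale to $B=1$.\footnote{For general $B$, the bound in \cite{dhy} is printed with a factor $B$ in front. Squared losses have range $4B^2$, and Theorem~\ref{thm:lower} shows that the correct scale is $B^2$. This is why \eqref{eq:old} is quoted for $B=1$.} For $I\subseteq[m]$, let $v_I$ be $v$ with the coordinates outside $I$ set to zero. Put $S_I=\{v_I:v\in S\}$, $\|v\|_I=\|v_I\|$ and $\|v\|_t=\|v_{[t]}\|$.

Let $w(S)=\E\sup_{v\in S}\ip{\gamma}{v}$ be the Gaussian width, with $\gamma$ standard normal in $\reals^m$. Let $\kappa(S)$ be the least $\kappa\ge1$ such that
\[
w(\{v\in S-S:\|v\|\le r\})\le r\sqrt\kappa\qquad\text{for all }r\ge\sqrt\kappa .
\]
This is the usual local complexity of least squares over $S$. The complexities of the two sides of a \emph{known} split are therefore at most
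\[
\kappa_1(\H)=\max_t\kappa(\H_{[t]}/B),\qquad \kappa_2(\H)=\max_t\kappa(\H_{[m]\setminus[t]}/B).
\]
Our bounds are stated in terms of
\[
\Gamma=\sum_{j=1}^2\min\big\{\kappa_j(\H_j)+\ln m,\ \ \kappa_j(\conv\H_j)+\ln\ln m\big\}.
\]

A \emph{mixture} $\rho$ on $S\subset\reals^m$ is a finitely supported probability distribution on $S$. Write $f_\rho=\E_{f\sim\rho}f$ and $V_I(\rho)=\E_{f\sim\rho}\|f-f_\rho\|_I^2$, and define
\[
Q_I(\rho;y)=\|y-f_\rho\|_I^2+\tfrac12V_I(\rho)=\tfrac12\|y-f_\rho\|_I^2+\tfrac12\E_{f\sim\rho}\|y-f\|_I^2 .
\]
We omit the subscript when $I=[m]$. For compact $S$ the minimum over $\rho$ exists by Carath\'eodory's theorem.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\textbf{Mix-and-Split (MaS).} Choose $\hat t\in\{0,\dots,m\}$ and a mixture $\hat\rho$ on $\F_{\hat t}$ that jointly minimize $Q(\hat\rho;Y)$. Output $\hat t$ and $\hat f=f_{\hat\rho}$.
\end{minipage}}
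\end{center}

MaS is single-split and has no tuning parameters. If both classes are convex, replacing $\rho$ by the point mass at $f_\rho$ removes the penalty $V$, so MaS is exactly SaS.

\begin{theorem}\label{thm:main}
For any $\H_1,\H_2$, with probability at least $1-\delta$, MaS satisfies
\[
R(\hat f)\le R^*+CB^2\,\frac{\Gamma+\ln(1/\delta)}{m}+CB\sqrt{\frac{R^*\ln(1/\delta)}{m}} .
\]
\end{theorem}

\begin{proof}
Put $z=\ln(4/\delta)$ and $\Psi(u)=4\ip{\xi}{u}-\frac12\|u\|^2$.

\emph{Step 1: residuals on nested samples.}
Fix a compact $S\subset\reals^m$ and $y\in\reals^m$. For $I\subseteq[m]$, let $\rho^I$ minimize $Q_I(\cdot\,;y)$ over mixtures on $S$. Let $L(I)$ be the minimum, $g^I$ the mean of $\rho^I$, and $e^I=(y-g^I)_I$. Then $\|e^I\|^2\le L(I)$.

For any mixture $\rho$ on $S$, the map $\alpha\mapsto Q_I((1-\alpha)\rho^I+\alpha\rho;y)$ is a quadratic. Its leading coefficient is $\frac12\|f_\rho-g^I\|_I^2$, and its derivative at $0$ is nonnegative. Hence
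\begin{equation}\label{eq:strong}
Q_I(\rho;y)\ge L(I)+\tfrac12\|f_\rho-g^I\|_I^2 .
\end{equation}
For $J\subseteq I$, this gives
\begin{align*}
L(I)&=Q_J(\rho^I;y)+Q_{I\setminus J}(\rho^I;y)\\
&\ge L(J)+\tfrac12\|g^I-g^J\|_J^2+\|y-g^I\|_{I\setminus J}^2 ,
\end{align*}
and therefore
\begin{equation}\label{eq:incr}
\|e^I-e^J\|^2\le2\big(L(I)-L(J)\big).
\end{equation}
Let $\mathcal C$ be a family of sets totally ordered by inclusion, and let $W$ be a standard Brownian motion. By \eqref{eq:incr}, the increments of $(\ip{\gamma}{e^I})_{I\in\mathcal C}$ have variances at most those of $(\sqrt2\,W_{L(I)})_{I\in\mathcal C}$. The Sudakov--Fernique inequality yields
\begin{equation}\label{eq:path}
w(\{e^I:I\in\mathcal C,\ L(I)\le a\})\le\sqrt2\,\E\max_{0\le u\le a}W_u\le2\sqrt a .
\end{equation}

\emph{Step 2: a deterministic decomposition.}
Let $\Lambda_t$ be the minimum of $Q(\cdot\,;\eta)$ over mixtures on $\F_t$. Let $g^t$ be the mean of a minimizer, and put $e^t=\eta-g^t$. Let $s$ minimize $\Lambda_t$. Point masses are allowed, so $\Lambda_s\le mR^*$. None of these objects is random.

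Put $E=Q(\hat\rho;\eta)-\Lambda_s$. Since
\[
Q(\rho;Y)=Q(\rho;\eta)+2\ip{\xi}{\eta-f_\rho}+\|\xi\|^2,
\]
comparing $\hat\rho$ with the minimizer that defines $\Lambda_s$ gives
\begin{equation}\label{eq:basic}
E\le2\ip{\xi}{\hat f-g^s}=2\ip{\xi}{\hat f-g^{\hat t}}+2\ip{\xi}{e^s-e^{\hat t}} .
\end{equation}
On the other hand, \eqref{eq:strong} with $S=\F_{\hat t}$ gives
\begin{equation}\label{eq:Elow}
E\ge\Lambda_{\hat t}-\Lambda_s+\tfrac12\|\hat f-g^{\hat t}\|^2 .
\end{equation}
Now $m(R(\hat f)-R^*)\le\|\hat f-\eta\|^2-\Lambda_s=2E-E-\frac12V(\hat\rho)$. Bound $2E$ by \eqref{eq:basic} and $-E$ by \eqref{eq:Elow}. Since $\|\hat f-g^{\hat t}\|^2+V(\hat\rho)=\E_{f\sim\hat\rho}\|f-g^{\hat t}\|^2$, the terms involving $\hat\rho$ combine to $\E_{f\sim\hat\rho}\Psi(f-g^{\hat t})$. Thus
\begin{equation}\label{eq:decomp}
m(R(\hat f)-R^*)\le T_1+T_2,
\end{equation}
where
\[
T_1=\max_t\sup_{f\in\F_t}\Psi(f-g^t),\qquad
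T_2=\max_t\big\{4\ip{\xi}{e^s-e^t}-(\Lambda_t-\Lambda_s)\big\}.
\]

\emph{Step 3: the cost of fitting.}
The function $\Psi$ is additive over disjoint supports. So $T_1$ is at most
\[
\max_t\sup_{h\in\H_1}\Psi\big((h-g^t)_{[t]}\big)
\]
plus the time-reversed quantity for $\H_2$. The displayed quantity can be bounded by Lemma~\ref{lem:offset}(a), applied to the $m+1$ sets $(\H_1)_{[t]}$. Since $g^t_{[t]}\in(\conv\H_1)_{[t]}$, it can also be bounded by Lemma~\ref{lem:offset}(b), applied to $\conv\H_1$. Using the better bound on each side, $T_1\le C(\Gamma+z)$ with probability at least $1-2e^{-z}$.

\emph{Step 4: the cost of choosing the split.}
The criterion is additive over the two sides, and mixtures for the two sides can be chosen independently. So $\Lambda_t$ and $e^t$ are the sums of the minima and of the residuals in two instances of Step 1 with $y=\eta$. One has $(S,I)=(\H_1,[t])$ and the other has $(S,I)=(\H_2,[m]\setminus[t])$.

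For $a\ge\Lambda_s$, it follows from \eqref{eq:path} that the set $\{e^s-e^t:\Lambda_t\le a\}$ has width at most $4\sqrt a$. Its elements have norm at most $2\sqrt a$. Put $a_i=2^i(\Lambda_s+z)$ for $i\ge1$. Apply Lemma~\ref{lem:conc} with $z+i$ in place of $z$, and take a union bound. With probability at least $1-e^{-z}$,
\[
4\ip{\xi}{e^s-e^t}\le96\sqrt{a_i(z+i)}\qquad\text{whenever }i\ge1\text{ and }\Lambda_t\le a_i .
\]
Given $t$, take the least such $i$. If $i=1$, the expression inside $T_2$ is at most $C(\sqrt{\Lambda_sz}+z)$. If $i\ge2$, then $\Lambda_t>a_i/2$ and $\Lambda_s\le a_i/4$, so the expression is at most
\begin{align*}
96\sqrt{a_i(z+i)}-a_i/4&\le2\cdot96^2(z+i)-a_i/8\\
&\le z\big(2\cdot96^2(1+i)-2^{i-3}\big)\le Cz .
\end{align*}
Hence $T_2\le C(\sqrt{mR^*z}+z)$. Substituting both bounds into \eqref{eq:decomp} completes the proof.
\end{proof}

\paragraph{Application to Classes of Finite Pseudo-dimension:}
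The pseudo-dimension of $S\subset\reals^m$ is the largest size of a set $I\subseteq[m]$ for which there are thresholds $(y_i)_{i\in I}$ such that the patterns $(\mathbf 1[v_i\le y_i])_{i\in I}$, $v\in S$, exhaust $\{0,1\}^I$. Suppose, as in \cite{dhy}, that $\H_j$ has pseudo-dimension at most $p_j$, with $1\le p_j\le m$. Lemma~\ref{lem:pdim} and the inequality $\ln m\le p_j\ln(em/p_j)$ give the following.

\begin{corollary}\label{cor:main}
With probability at least $1-\delta$, MaS satisfies
\[
R(\hat f)\le R^*+CB^2\,\frac{\sum_jp_j\ln(em/p_j)+\ln(1/\delta)}{m}+CB\sqrt{\frac{R^*\ln(1/\delta)}{m}} .
\]
If both classes are convex, then with probability at least $1-\delta$, SaS satisfies
\[
R(\hat f)\le R^*+CB^2\,\frac{p_1+p_2+\ln\ln m+\ln(1/\delta)}{m}+CB\sqrt{\frac{R^*\ln(1/\delta)}{m}} .
\]
\end{corollary}

If $\H_1$ uses only the old features, so does every member of $\conv\H_1$. The output of MaS therefore keeps its intended meaning: the new features are ignored up to time $\hat t$.

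For comparison, a routine argument removes the logarithms from \eqref{eq:old} for SaS on nonconvex classes. Let $f^*\in\F$ attain $R^*$. Then SaS has $m(R(\hat f)-R^*)\le2\ip{\xi}{\hat f-f^*}$. Apply Lemma~\ref{lem:conc} with $r=\sqrt m$ to $\H_1$, to $\H_2$ in reversed time, and to $\{-f^*\}$. With Lemma~\ref{lem:pdim}, this gives, with probability at least $1-\delta$,
\begin{equation}\label{eq:proper}
R(\hat f)\le R^*+CB^2\sqrt{\frac{p_1+p_2+\ln(1/\delta)}{m}} .
\end{equation}
By Theorem~\ref{thm:lower}(d), no proper estimator does better in the worst case. Leaving the classes is thus necessary for the first bound of Corollary~\ref{cor:main}.

\paragraph{Remarks on Averaging over Change Times:}
If no change time has to be reported, the square-root term can be removed. With $\ln m$ in place of $\ln\ln m$, the next result follows from standard aggregation arguments \cite{drz,bellec}. What is new is the second alternative in $\Gamma$.

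\begin{theorem}\label{thm:avg}
Let $\hat\rho$ minimize $Q(\cdot\,;Y)$ over all mixtures on $\F$, and let $\hat f=f_{\hat\rho}$. With probability at least $1-\delta$,
\[
R(\hat f)\le R^*+CB^2\,\frac{\Gamma+\ln(1/\delta)}{m}.
\]
\end{theorem}

\begin{proof}
Put $z=\ln(4/\delta)$. By \eqref{eq:strong} with $y=Y$ and $\rho$ the point mass at $f^*$,
\begin{align*}
\|Y-\hat f\|^2-\|Y-f^*\|^2&\le-\tfrac12V(\hat\rho)-\tfrac12\|\hat f-f^*\|^2\\
&=-\tfrac12\E_{f\sim\hat\rho}\|f-f^*\|^2 .
\end{align*}
The left side equals $m(R(\hat f)-R^*)-2\ip{\xi}{\hat f-f^*}$. Hence
\[
m(R(\hat f)-R^*)\le\tfrac12\sup_{f\in\F}\Psi(f-f^*).
\]
By additivity and time reversal, it suffices to bound $\Psi((h-f^*)_{[t]})$ over all $t$ and $h\in\H_1$. Lemma~\ref{lem:offset}(a) gives the first alternative in $\Gamma$.

For the second, use Step 1 with $S=\conv\H_1$ and $y=f^*$. Point masses are now optimal, so $g^{[t]}$ is a projection of $f^*$ onto $S$ in $\|\cdot\|_t$, and $L([t])=\|e^{[t]}\|^2$. The projection inequality $\|h-f^*\|_t^2\ge\|h-g^{[t]}\|_t^2+\|e^{[t]}\|^2$ gives
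\[
\Psi\big((h-f^*)_{[t]}\big)\le\Psi\big((h-g^{[t]})_{[t]}\big)+\Psi(-e^{[t]}).
\]
Lemma~\ref{lem:offset}(b) bounds the first term. By \eqref{eq:path} and Lemma~\ref{lem:conc}, the set $\{-e^{[t]}:0\le t\le m\}$ satisfies the hypothesis of Lemma~\ref{lem:peel} with $A=1$. So the second term is at most $Cz$ for all $t$. In total we have used at most four events, each failing with probability at most $e^{-z}$.
\end{proof}

\paragraph{Remarks on Several Change Times:}
Let $1\le K\le m$ and take classes $\H_1,\dots,\H_{K+1}$. For $\tau=(t_1,\dots,t_K)$ with $0=t_0\le t_1\le\dots\le t_{K+1}=m$, let $\F_\tau$ use $\H_j$ on $I_j=[t_j]\setminus[t_{j-1}]$. Define $\F$, $R^*$ and MaS with $\tau$ in place of $t$. Suppose the pseudo-dimensions sum to at most $P$, where $1\le P\le m$. The bound of \cite{dhy} for this case has order $\sqrt{((K+P)\ln m+\ln(1/\delta))/m}$.

\begin{theorem}\label{thm:multi}
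With probability at least $1-\delta$, MaS satisfies
\[
R(\hat f)\le R^*+CB^2\left(\frac{P\ln(em/P)}{m}+\sqrt{\frac{K+\ln(1/\delta)}{m}}\right).
\]
If all the classes are convex, $P\ln(em/P)$ can be replaced by $P$.
\end{theorem}

\begin{proof}
Put $z=\ln(4/\delta)$. Since $R\le4$, we may assume $z\le m$. The decomposition \eqref{eq:decomp} holds unchanged with $\tau$ in place of $t$.

Each $\F_\tau$ has pseudo-dimension at most $P$, because a shattered set meets $I_j$ in a set shattered by $\H_j$. The number $M$ of tuples $\tau$ satisfies $\ln M\le K\ln(2em/K)\le C\sqrt{Km}$. By Lemmas~\ref{lem:offset}(a) and~\ref{lem:pdim}, with probability at least $1-e^{-z}$,
\[
T_1\le C\big(P\ln(em/P)+\sqrt{Km}+z\big),
\]
and the logarithm can be dropped in the convex case.

For $T_2$, consider Step 1 with $S=\H_j$ and $y=\eta$. Each coordinate contributes at most $4$ to $Q$, so $L(I)\le L(J)+4|I\setminus J|$ for $J\subseteq I$. For arbitrary $I,J$, passing through $I\cap J$ and using \eqref{eq:incr} gives $\|e^I-e^J\|^2\le16|I\triangle J|$. The vector $e^\tau-e^{\tau'}$ is a sum of $K+1$ such differences, of which at most two are nonzero at any coordinate. Hence
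\[
\|e^\tau-e^{\tau'}\|^2\le32\sum_{j=1}^{K+1}|I_j\triangle I_j'|\le64\sum_{j=1}^K|t_j-t_j'| .
\]
Given $u>0$, round each of $t_1,\dots,t_K$ down to a multiple of $q=\lfloor u^2/(64K)\rfloor+1$. This produces a $u$-cover of $\{e^\tau\}$ of size at most
\[
\binom{\lfloor m/q\rfloor+K}{K}\le\big(e(1+64m/u^2)\big)^K .
\]
The set $\{e^\tau\}$ has diameter at most $2\sqrt m$, so Dudley's entropy integral bounds its width by $C\sqrt{Km}$. Lemma~\ref{lem:conc} now gives $T_2\le C\sqrt{(K+z)m}$ with probability at least $1-e^{-z}$.
\end{proof}

\section{Efficient Version}\label{sec:eff}

The proof of Theorem~\ref{thm:main} tolerates two approximations. First, it applies when $t$ is restricted to any fixed subset of times, with $R^*$ minimized over that subset. Following \cite{dhy}, we may use the multiples of $\lfloor\sqrt m\rfloor$, which raises $R^*$ by at most $4B^2/\sqrt m$. Second, minimizing $Q$ only up to an error $\epsilon$ adds $\epsilon$ to \eqref{eq:basic}, and so adds $2\epsilon/m$ to the risk bound.

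For convex classes, each split needs two least squares fits. For other classes we can run the Frank--Wolfe method on each side, in the spirit of the greedy aggregation of \cite{drz}. The linearization of $Q_I(\cdot\,;Y)$ at $\rho$, evaluated at the point mass at $h$, equals $\frac12\|h-(2Y-f_\rho)\|_I^2$ up to a constant. Each step is therefore one least squares fit over $\H_j$. The curvature constant is at most $4B^2m$, so $n$ steps leave an error of at most $8B^2m/(n+2)$ \cite[Theorem 1]{jaggi}. Taking $n=\lceil\sqrt m\rceil$, we obtain excess risk at most
\[
CB^2\left(\frac{\Gamma}{m}+\sqrt{\frac{\ln(1/\delta)}{m}}\right)
\]
with probability at least $1-\delta$. This takes $O(\sqrt m)$ fits for convex classes. In general it takes $O(m)$ fits, the same order as SaS.

\section{Lower Bounds}\label{sec:lower}

We now show that every term in Corollary~\ref{cor:main} is needed. The constructions are of a standard kind; the one for $\ln\ln m$ follows \cite{ghz}.

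\begin{theorem}\label{thm:lower}
Let $m\ge4^8$, $1\le p,K\le m$, $e^{-m}\le\delta\le1/16$ and $\beta\in[0,1]$, and put $z=\ln(1/\delta)$. In each case below there are classes of pseudo-dimension at most $p$ with the following property. For every estimator of the stated kind, some law of $Y$ satisfying the stated condition gives $R(\hat f)-R^*\ge cB^2\Delta$ with probability greater than $\delta$.
\begin{itemize}
\item[(a)] Convex classes, any estimator, $R^*=0$: $\Delta=(p+\ln\ln m+z)/m$.
\item[(b)] General classes, any estimator, $R^*=0$: $\Delta=(p\ln(em/p)+z)/m$.
\item[(c)] Convex classes, single-split estimators, $R^*\le\beta B^2$: $\Delta=\sqrt{\beta z/m}$.
\item[(d)] General classes, proper estimators: $\Delta=\sqrt{(p+z)/m}$.
\item[(e)] $K$ changes, convex classes, outputs in $\bigcup_\tau\F_\tau$: $\Delta=\sqrt{(K+z)/m}$.
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to treat each summand of $\Delta$ separately and to use the classes built for the largest one. Let $P_\eta$ be the law of independent $\pm1$ responses with means $\eta$. Bounding relative entropy by $\chi^2$ in each coordinate gives
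\[
\mathrm{KL}(P_\eta\|P_{\eta'})\le\sum_i\frac{(\eta_i-\eta_i')^2}{1-(\eta_i')^2}.
\]
We use two testing bounds (see \cite[Chapter 2]{tsybakov}). Any test between two laws errs with probability at least $e^{-\mathrm{KL}}/4$ under one of them. By Fano's inequality with reference law $P_0$, any test among $N\ge4$ means with $\|\eta\|^2\le(\ln N)/8$ errs with probability at least $3/8$ under one of them. When the test that picks the mean nearest to $\hat f$ errs, $\|\hat f-\eta\|$ is at least half the minimum distance between the means.

\emph{The terms in $z$.}
Let $\eta=\pm a\mathbf 1$ with $a=\frac14\sqrt{z/m}\le\frac14$. Then $\mathrm{KL}\le4z/15$, and $e^{-4z/15}/4>\delta$. Taking both classes to be the constants in $[-1,1]$ gives the term $z/m$ in (a) and (b). This also proves (c) when $\beta<a^2$.

Otherwise put $b=\sqrt\beta\ge a$, $\H_1=\{-b\mathbf 1\}$ and $\H_2=\{b\mathbf 1\}$. Then $R^*=(b-a)^2\le\beta$. A single-split output has entries $\pm b$, and each wrong sign adds $4ab/m$ to its risk. When the majority sign is wrong, the excess risk is at least $2ab$. This proves (c). With $b=1$ it gives the terms in $z$ in (d) and (e), where for (e) we use $\H_j=\{(-1)^j\mathbf 1\}$.

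\emph{The terms in $p$ and $K$.}
Values below $16$ are absorbed by $z$, so let $p\ge16$. Take $p$ consecutive blocks of length $n=\lfloor m/p\rfloor$. The Varshamov--Gilbert bound gives $N\ge2^{p/8}$ words $\sigma\in\{\pm1\}^p$ at pairwise Hamming distance at least $p/8$. Let $\eta^\sigma$ equal $a\sigma_j$ on block $j$ and $0$ off the blocks, where $a^2pn=(\ln N)/8$. Then $c\sqrt{p/m}\le a\le1$, and the squared distances between these means are at least $(\ln N)/16\ge cp$.

For (a), let both classes consist of all vectors in $[-1,1]^m$ that are constant on each block and zero elsewhere. For (d), keep only those with block values $\pm1$. A proper output then pays $4a/m$ for each wrong sign on the blocks. When nearest-codeword decoding errs, there are at least $np/16\ge m/32$ wrong signs, so the excess risk is at least $a/8$.

For (e), use $K$ blocks and $\H_j=\{(-1)^j\mathbf 1\}$. Every sign pattern on the blocks can be realized with $K$ changes, and all outputs have the same loss off the blocks. So the argument for (d) applies.

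\emph{The term $\ln\ln m$.}
Let both classes be the constants, and put $J=\lfloor\log_4m\rfloor$. For the $N\ge J/2\ge4$ integers $j\in[J/2,J]$, let $\eta^j$ equal $a2^{-j}$ on $[4^j]$ and $0$ afterwards, where $a^2=(\ln N)/8$. These vectors lie in $\F$ and have squared norm $a^2$. Their pairwise inner products are at most $a^2/2$, so their squared distances are at least $a^2\ge c\ln\ln m$.

\emph{The term $p\ln(em/p)$.}
Put $q=\lfloor\sqrt{m/p}\rfloor$. If $q<64$, then (a) suffices. Otherwise form $p$ disjoint groups, each of $q$ blocks of length $q$. Let both classes consist of the vectors equal to $a$ on one block per group and $0$ elsewhere. No two coordinates in one group are shattered, so the pseudo-dimension is at most $p$.

These vectors are indexed by words in $[q]^p$. At most $2^pq^{p/2}$ words lie within Hamming distance $p/2$ of a given word. Greedy selection therefore gives $N\ge(q/4)^{p/2}\ge4$ words at pairwise distance at least $p/2$. Choose $a\in(0,1]$ by $a^2pq=(\ln N)/8$. The squared distances are then at least $pqa^2\ge cp\ln(em/p)$.
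\end{proof}

\section{Discussion}

Take $B=1$ and $z=\ln(1/\delta)$. In the range of Theorem~\ref{thm:lower}, our results determine the minimax excess risk for worst-case classes of pseudo-dimension at most $p$, up to universal constants.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{l|c|c}
Estimator & General classes & Convex classes\\ \hline
arbitrary & $\frac{p\ln(em/p)+z}{m}$ & $\frac{p+\ln\ln m+z}{m}$\\
single-split & $\frac{p\ln(em/p)+z}{m}+\sqrt{\frac{R^*z}{m}}$ & $\frac{p+\ln\ln m+z}{m}+\sqrt{\frac{R^*z}{m}}$\\
proper & $\sqrt{\frac{p+z}{m}}$ ($R^*$ unrestricted) & same as single-split
\end{tabular}
\end{center}
Theorem~\ref{thm:multi} is also optimal among estimators that report $K$ change times, when $R^*$ is unrestricted. Its second term is matched by part (e). Its first term is matched by the classes built for $p$ and $p\ln(em/p)$, used as $\H_1$ with $p=P$ and all other classes equal to $\{0\}$.

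We have not optimized the constants, so \eqref{eq:old} may be numerically smaller for small samples. For several change times, we leave open the exact dependence on $R^*$ and adaptation to an unknown $K$.

\section{Supplement: Bounds Uniform in the Change Time}\label{sec:supp}

Here $B=1$, $z\ge1$ and $\Psi(u)=4\ip{\xi}{u}-\frac12\|u\|^2$. Lemmas~\ref{lem:conc}, \ref{lem:peel} and~\ref{lem:pdim} are standard in substance. The main point is Lemma~\ref{lem:stable}.

\begin{lemma}\label{lem:conc}
Let $U\subset\reals^m$ be nonempty, with $\|u\|\le r$ for all $u\in U$. With probability at least $1-e^{-z}$,
\[
\max_{0\le t\le m}\sup_{u\in U}\ip{\xi}{u_{[t]}}\le3w(U)+6r\sqrt z .
\]
\end{lemma}

\begin{proof}
The process $Z_t=\sup_{u\in U}\ip{\xi}{u_{[t]}}$ is a supremum of martingales, hence a submartingale. Symmetrization, contraction and comparison of Rademacher with Gaussian averages give $\E Z_m\le2\sqrt{\pi/2}\,w(U)\le3w(U)$.

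A convex $1$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by more than $y$ with probability at most $e^{-y^2/2}$ \cite[Theorem 6.10]{blm}. Thus $\P(Z_m>\E Z_m+y)\le e^{-y^2/(8r^2)}$. Put $a=\E Z_m+r\sqrt{8z}$. Doob's inequality for the submartingale $(Z_t-a)_+$ gives
\[
\P\Big(\max_tZ_t\ge a+3r\Big)\le\frac{\E(Z_m-a)_+}{3r}\le\frac{e^{-z}}{3r}\int_0^\infty e^{-y^2/(8r^2)}\,dy\le e^{-z}.
\]
Finally, $\sqrt{8z}+3\le6\sqrt z$.
\end{proof}

\begin{lemma}\label{lem:peel}
Let $U\subset\reals^m$ and $A\ge1$. Suppose that for all $r\ge\sqrt A$ and $z\ge1$, with probability at least $1-e^{-z}$, every $u\in U$ with $\|u\|\le r$ has $\ip{\xi}{u}\le C_0r\sqrt{A+z}$. Then for all $z\ge1$, with probability at least $1-e^{-z}$, $\sup_U\Psi\le C_1(A+z)$, where $C_1$ depends only on $C_0$.
\end{lemma}

\begin{proof}
For each $i\ge1$, apply the hypothesis with radius $r_i=2^i\sqrt{A+z}$ and with $z+i$ in place of $z$. The failure probabilities sum to at most $e^{-z}$. Given $u$, take the least $i\ge1$ with $\|u\|\le r_i$. Then
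\[
\Psi(u)\le(A+z)\big(4C_02^i\sqrt{1+i}-\tfrac12\,4^{i-1}\mathbf 1[i\ge2]\big),
\]
and the last factor is bounded above uniformly in $i$.
\end{proof}

For linear models, one can divide time into intervals on which the determinant of the Gram matrix at most doubles, as in \cite{aps}. A general convex class has no such determinant. Instead, we take one vector witnessing the end of each interval and show that averages of these vectors form a large packing.

\begin{lemma}\label{lem:stable}
Let $\H\subseteq[-1,1]^m$ be convex, $\kappa=\kappa_1(\H)$ and $r\ge\sqrt\kappa$. Put $D=\H-\H$ and $D_t(a)=\{v\in D:\|v\|_t\le a\}$. Call an integer interval $[s,t]$ \emph{$b$-stable} if $D_s(r)\subseteq D_t(br)$. Then $\{0,\dots,m\}$ can be partitioned into at most $\exp(C(\kappa+\ln\ln m))$ intervals that are $6$-stable.
\end{lemma}

\begin{proof}
\emph{A packing bound.}
Fix $t$ and measure distances in $\|\cdot\|_t$. Sudakov's inequality says that a set containing $N$ points at pairwise distance at least $\epsilon$ has width at least $c\epsilon\sqrt{\ln N}$. So for $a\ge\sqrt\kappa$, the set $D_t(a)$ is covered by $e^{C\kappa}$ balls of radius $a/8$.

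Let $S\subseteq D$ have diameter at most $a$, and let $v\in S$. Since $D$ is convex and symmetric, $(S-v)/2\subseteq D_t(a)$. Hence $S$ splits into at most $e^{C\kappa}$ sets of diameter at most $a/2$. For $b\ge2$, start from $D_t(br)$ and apply this with $a=2^nr,\dots,2r$, where $n=\lceil\log_2(2b)\rceil$. We conclude that
\begin{equation}\label{eq:pack}
\text{$D_t(br)$ has at most $b^{C\kappa}$ points at pairwise distance greater than $r$.}
\end{equation}

\emph{Refining a stable interval.}
We claim that, for $b\ge2$ and any integer $k\ge1$, a $b$-stable interval $[s,t]$ splits into at most $2k\,b^{C\kappa/k}$ intervals that are $3k$-stable.

Put $s_1=s$. Let $s_{j+1}$ be the least $u\in(s_j,t]$ such that $[s_j,u]$ is not $3k$-stable, and stop when there is none. The resulting points $s_1<\dots<s_{n+1}$ are the left endpoints of a partition into $n+1$ intervals that are $3k$-stable. For each $j\le n$ there is $v^j\in D$ with
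\[
\|v^j\|_{s_j}\le r,\qquad\|v^j\|_{s_{j+1}}>3kr .
\]
Since $s\le s_j$, we have $v^j\in D_s(r)\subseteq D_t(br)$.

Suppose $n\ge k$. For each $k$-element set $J\subseteq[n]$, the average $\bar v^J=\frac1k\sum_{j\in J}v^j$ lies in $D_t(br)$ by convexity. Given two such sets $J\ne J'$, let $j$ be the least element of $J\triangle J'$. There are at most $2k-1$ other elements $i$ of $J\triangle J'$, and each satisfies $\|v^i\|_{s_{j+1}}\le\|v^i\|_{s_i}\le r$. Therefore
\[
\|\bar v^J-\bar v^{J'}\|_t\ge\|\bar v^J-\bar v^{J'}\|_{s_{j+1}}>\frac{3kr-(2k-1)r}{k}>r .
\]
By \eqref{eq:pack}, $(n/k)^k\le\binom nk\le b^{C\kappa}$, so $n\le k\,b^{C\kappa/k}$. The last inequality also holds when $n<k$, and the claim follows.

\emph{Iterating.}
Since $r\ge1$ and $D\subseteq[-2,2]^m$, the interval $[0,m]$ is $2\sqrt m$-stable. Put $k_i=2^{2^i}$, and let $\ell\ge0$ be the least index with $k_\ell\ge\ln(2\sqrt m)$. The claim with $k=k_\ell$ cuts $[0,m]$ into at most $2k_\ell e^{C\kappa}$ intervals that are $3k_\ell$-stable.

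For $i=\ell-1,\dots,0$ in turn, refine every current interval using $b=3k_{i+1}=3k_i^2$ and $k=k_i$. The final intervals are $6$-stable, and their number $N$ satisfies
\[
\ln N\le\sum_{i=0}^\ell\ln(2k_i)+C\kappa\Big(1+\sum_{i\ge0}\frac{\ln(3k_i^2)}{k_i}\Big)\le4\ln k_\ell+C\kappa .
\]
It remains to note that $k_\ell\le\max\{2,\ln^2(2\sqrt m)\}$.
\end{proof}

\begin{lemma}\label{lem:offset}
Each of the following bounds holds with probability at least $1-e^{-z}$.
\begin{itemize}
\item[(a)] For fixed sets $S_1,\dots,S_M$ with $\kappa(S_i)\le\kappa$ and fixed vectors $g^1,\dots,g^M$,
\[
\max_i\sup_{f\in S_i}\Psi(f-g^i)\le C(\kappa+\ln M+z).
\]
\item[(b)] For a fixed convex $\H\subseteq[-1,1]^m$,
\[
\max_t\sup_{v\in\H-\H}\Psi(v_{[t]})\le C(\kappa_1(\H)+\ln\ln m+z).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $r\ge\sqrt\kappa$ and $U_i=\{f-g^i:f\in S_i,\ \|f-g^i\|\le r\}$. If $U_i$ is nonempty, subtracting one of its elements maps it into $\{v\in S_i-S_i:\|v\|\le2r\}$. So $w(U_i)\le2r\sqrt\kappa$. Lemma~\ref{lem:conc} with $z+\ln M$ and a union bound verify the hypothesis of Lemma~\ref{lem:peel} with $A=\kappa+\ln M$.

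(b) Put $\kappa=\kappa_1(\H)$ and $A=\kappa+\ln\ln m$, and fix $r\ge\sqrt A$. Take the partition of Lemma~\ref{lem:stable}, with $N\le e^{CA}$ intervals. If $u$ lies in its interval $[s,t]$ and $v\in D_u(r)$, then $v\in D_s(r)\subseteq D_t(6r)$. For each interval, apply Lemma~\ref{lem:conc} to $(D_t(6r))_{[t]}$ with $z+\ln N$ in place of $z$. With probability at least $1-e^{-z}$, for all $u$ and all $v\in D_u(r)$,
\[
\ip{\xi}{v_{[u]}}\le18r\sqrt\kappa+36r\sqrt{z+\ln N}\le Cr\sqrt{A+z}.
\]
Lemma~\ref{lem:peel} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:pdim}
Let $S\subseteq[-1,1]^m$ have pseudo-dimension at most $p$, where $1\le p\le m$. Then $\kappa(S)\le Cp\ln(em/p)$ and $w(S)\le C\sqrt{pm}$. If $S$ is convex, then $\kappa(S)\le p$. The same bounds hold for each $S_I$ and for closures.
\end{lemma}

\begin{proof}
Haussler \cite{haussler} showed that a $[0,1]$-valued class of pseudo-dimension at most $p$ has $\epsilon$-packing number at most $e(p+1)(2e/\epsilon)^p$ in $L_1$ of any probability measure. Since $\|v\|^2\le2\|v\|_1$ on $S-S$, both $S$ and $S-S$ have Euclidean $u$-covers of size at most $(Cm/u^2)^{2p}$ for $0<u\le2\sqrt m$. By Dudley's integral, $w(S)\le C\sqrt{pm}$ and
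\[
w(\{v\in S-S:\|v\|\le r\})\le C\int_0^{\min\{r,2\sqrt m\}}\sqrt{p\ln(Cm/u^2)}\,du .
\]
The right side divided by $r$ is nonincreasing in $r$, and at $r=\sqrt p$ it is at most $C\sqrt{p\ln(em/p)}$. This bounds $\kappa(S)$.

Now let $S$ be convex, with affine dimension $d$. Its projection onto some $d$ coordinates has nonempty interior, and an interior point supplies thresholds that shatter those coordinates. So $d\le p$. The set $S-S$ lies in a $d$-dimensional subspace, in which a ball of radius $r$ has width at most $r\sqrt d$. Hence $\kappa(S)\le p$.

Finally, restriction and closure increase neither the covering numbers nor the affine dimension.
\end{proof}

\end{document}
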